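# On the conjugate gradient rate of adaptive minibatch heavy ball momentum

Claude

*Autonomous unpublished manuscript*

**Abstract.** On quadratic objectives, minibatch heavy ball momentum is known to be accelerated when its parameters are tuned to the extreme eigenvalues of the Hessian. The conjugate gradient method needs no tuning and adapts to the whole spectrum, but its analysis rests on orthogonality relations which resampling destroys. We show that a parameter-free heavy ball iteration, using a fresh minibatch at every step, nevertheless retains the full polynomial convergence bound of conjugate gradients. On a consistent system, its error norms are *exactly* those of the deterministic method on a larger matrix whose eigenvalues lie within a small relative distance of the original ones. The batch size we require for a given distance is sharp for this iteration, up to a logarithm. The proof combines an explicit lifting of the inexact recurrence with a martingale bound for a product of random operators, and it extends to inconsistent problems.

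## 1. Introduction

Momentum and minibatching are used together throughout large-scale optimization. Bollapragada, Chen and Ward (2022) proved that, for least squares, the heavy ball method keeps its accelerated rate once the batch is large enough. Their parameters depend on the spectrum, and they close by asking for a method which learns them. With exact gradients the classical answer is the conjugate gradient method (CG), which needs no parameters and matches every polynomial method. We show that this stronger property survives minibatching.

Let $A$ be an $n\times d$ matrix of rank $d\ge2$ with rows $a_i^T$, and consider
$$
\min_{x\in\mathbb R^d} f(x),\qquad f(x)=\tfrac12\|Ax-b\|^2, \tag{1.1}
$$
with minimizer $x^*$ and Hessian $H=A^TA$. At step $j$ we draw a list $S_j$ of $B$ independent indices, choosing $i$ with probability $p_i$, and set
$$
f_{S_j}(x)=\frac1{2B}\sum_{i\in S_j}\frac{(a_i^Tx-b_i)^2}{p_i},\qquad H_j=\frac1B\sum_{i\in S_j}\frac{a_ia_i^T}{p_i}.
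$$
Minibatch heavy ball momentum is the iteration
$$
x_{j+1}=x_j-\alpha_j\nabla f_{S_j}(x_j)+\beta_j(x_j-x_{j-1}). \tag{Minibatch-HBM}
$$

For consistent systems we study the following rule, started from $m_{-1}=0$:
$$
m_j=m_{j-1}+\frac{\nabla f_{S_j}(x_j)}{2f_{S_j}(x_j)},\qquad x_{j+1}=x_j-\frac{m_j}{\|m_j\|^2}. \tag{Minibatch-CG}
$$
If $f_{S_j}(x_j)=0$, the method stops and all later iterates equal $x_j$. This is Minibatch-HBM with
$$
\alpha_j=\frac1{2f_{S_j}(x_j)\|m_j\|^2},\qquad \beta_j=\frac{\|m_{j-1}\|^2}{\|m_j\|^2}.
$$
It stores $O(d)$ numbers and reads each sample once. With full gradients it is Craig's (1955) form of CG. The error then contracts in $k$ steps by the factor $\Gamma_k(\operatorname{spec}H)$ or better, where
$$
\Gamma_k(\Sigma)=\min_{\deg\pi\le k,\ \pi(0)=1}\ \max_{\lambda\in\Sigma}|\pi(\lambda)|.
$$

**Assumption 1.1.** Let $a=a_i/\sqrt{p_i}$ be a random scaled row, so that $\mathbb E[aa^T]=H$, and let $z=H^{-1/2}a$. We write $\tilde\kappa,\chi,\nu$ for the smallest constants such that
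$$
\mathbb E[\|z\|^2zz^T]\preceq\tilde\kappa I,\qquad \mathbb E(z^Ty)^4\le\chi\|y\|^4\ \text{ for all }y,\qquad \mathbb E[\|a\|^2aa^T]\preceq\nu H,
$$
and assume they are finite. The results also apply to a stream of rows from any distribution with these properties.

**Remark 1.2.** The quantity $\tilde\kappa$ is the statistical condition number of Jain et al. (2018). We always have $\max\{d,\chi\}\le\tilde\kappa\le\nu/\lambda_{\min}$. Put $\kappa=\lambda_{\max}/\lambda_{\min}$ and $\bar\kappa=\operatorname{tr}(H)/(d\lambda_{\min})$. The sampling condition $\eta p_i\ge\|a_i\|^2/\|A\|_F^2$ of Bollapragada et al. gives $\nu\le\eta\|A\|_F^2$ and $\tilde\kappa\le\eta d\bar\kappa$. Centered Gaussian rows have $\tilde\kappa=d+2$, $\chi=3$ and $\nu\le3\operatorname{tr}H$, whatever their covariance.

### 1.1 Contributions

For $0<\tau\le1/2$, define the widened spectrum
$$
\Sigma_\tau=\bigcup_{\lambda\in\operatorname{spec}H}[(1-\tau)\lambda,(1+\tau)\lambda].
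$$
An informal version of our main result is as follows.

**Theorem 1.3.** *Suppose $Ax^*=b$ and $B\gtrsim\tilde\kappa k\log(kd)/\tau^2$. With probability $0.99$, the first $k$ error norms of Minibatch-CG equal those of exact CG on a matrix with spectrum in $\Sigma_\tau$. In particular,*
$$
\|x_k-x^*\|\le\Gamma_k(\Sigma_\tau)\,\|x_0-x^*\|.
$$

The precise statement is Theorem 3.2. It and its companions give the following.

- **Acceleration without tuning.** The method needs $O(\sqrt\kappa\log(1/\epsilon))$ iterations at the batch size of Bollapragada et al., up to logarithms (Corollary 3.4). A batch of order $\eta d\bar\kappa/\sqrt\kappa+\chi\sqrt\kappa+\tilde\kappa$ already suffices, again up to logarithms (Theorem 3.5).
- **Rates beyond tuned momentum.** On two eigenvalue clusters of bounded relative width it needs $O(\log\kappa\log(1/\epsilon))$ iterations. Constant-parameter Minibatch-HBM needs order $\sqrt\kappa\log(1/\epsilon)$ at every batch size.
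- **Inconsistent problems.** Textbook CG can use a different minibatch in every Hessian product (Theorem 3.6).
- **Sharpness.** For Minibatch-CG, the factor $\tilde\kappa k/\tau^2$ cannot be reduced (Proposition 4.1).

**Remark 1.4.** Our batches exceed $d$, as do those of Bollapragada et al. If a batch can be stored, one may simply run CG on it. Our subject is the usual stochastic iteration, in which every batch is discarded after one use.

### 1.2 Literature Review

Table 1 compares guarantees for consistent systems.

**Table 1.** Cost of reaching constant accuracy with row-norm sampling, omitting constants and logarithms. Here $k(\Sigma)$ is the least $k$ with $\Gamma_k(\Sigma)\le1/2$.

| Algorithm | iterations | rows per iteration | spectral input | reference |
|---|---|---|---|---|
| Randomized Kaczmarz | $d\bar\kappa$ | $1$ | none | Strohmer and Vershynin (2009) |
| Minibatch-HBM | $\sqrt\kappa$ | $d\bar\kappa\sqrt\kappa$ | $\lambda_{\min},\lambda_{\max}$ | Bollapragada et al. (2022) |
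| Minibatch-HBM, invariant data | $\sqrt\kappa$ | $d\bar\kappa/\sqrt\kappa$ | $\lambda_{\min},\lambda_{\max}$ | Lee et al. (2022) |
| CG | $k(\operatorname{spec}H)$ | $n$ | none | Craig (1955) |
| Minibatch-CG | $k(\Sigma_\tau)$ | $\tilde\kappa\,k(\Sigma_\tau)/\tau^2$ | none | Theorem 3.2 |
| Minibatch-CG | $\sqrt\kappa$ | $d\bar\kappa/\sqrt\kappa+\chi\sqrt\kappa+\tilde\kappa$ | none | Theorem 3.5 |

**Tuned minibatch momentum.** Garg and Dereziński (2026) show that classical momentum allows minibatch computations to be parallelized without loss. Morwani et al. (2026) prove lower bounds which place the heavy ball transition at batch size $d\bar\kappa/\sqrt\kappa$, the first term in Theorem 3.5. Rates faster than $\sqrt\kappa$ are available when the eigenvalue clusters are known in advance. See Goujaud et al. (2022) and Kelner et al. (2022); the latter also treats stochastic gradients.

**Adaptive momentum and stochastic CG.** The closest algorithms are those of Zeng et al. (2024) and Lorenz and Winkler (2025); see also Zeng et al. (2026). They choose $\alpha_j,\beta_j$ to minimize the next error and reduce to CG with full gradients. To our knowledge, their stochastic guarantees are one-step contraction bounds which do not give the rate $\sqrt\kappa$. Minibatch-CG differs in using the Fletcher–Reeves coefficient. Appendix A gives a CG-type bound for their rule too. In subsampled Newton methods, the Hessian batch is normally held fixed during CG (Martens, 2010; Bollapragada, Byrd and Nocedal, 2019).

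**Perturbed CG.** The idea of representing a perturbed run as an exact run on a larger matrix is due to Greenbaum (1989), who studied rounding errors. Paige (2010) gives a related augmented representation. Greenbaum's intervals have absolute widths, bounded by a fractional power of the perturbation. In our different perturbation model the widths are relative and linear in the perturbation, and random errors partly cancel. A minibatch can also be viewed as a variable preconditioner (Golub and Ye, 1999; Notay, 2000), which in the worst case slows CG to the speed of steepest descent (Knyazev and Lashuk, 2007). The maps in our lifting are Blaschke–Potapov factors, used in the spirit of the factorization method of Moser and Veselov (1991).

### 1.3 Notation

We write $\|\cdot\|$ for Euclidean and operator norms, $\|y\|_M^2=y^TMy$, and $G=H^{1/2}$. The extreme eigenvalues of $H$ are $\lambda_{\min}$ and $\lambda_{\max}$. The letter $C$ denotes a sufficiently large absolute constant.

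## 2. Preliminaries

We first recall the exact theory, then construct the lifting, and finally record the probabilistic tool.

### 2.1 Standard analysis of conjugate gradients

All methods in this paper are instances of the recurrence
$$
m_j=m_{j-1}+g_j,\qquad e_{j+1}=e_j-\frac{m_j}{\|m_j\|^2},\qquad\text{where } g_j^Te_j=1. \tag{2.1}
$$
A *run of $k$ steps* consists of steps $j=0,\dots,k-1$. It is *exact for $H$* if every $g_j$ equals $He_j/\|e_j\|_H^2$. There are two ways to start.

**Start I.** Here $m_{-1}=0$ and $e_0\ne0$ is given. Induction gives
$$
e_j^Tm_{j-1}=0,\qquad e_j^Tm_j=1,\qquad \|e_{j+1}\|^2=\|e_j\|^2-\|m_j\|^{-2}. \tag{2.2}
$$
The run ends if $e_j=0$. On a consistent system, Minibatch-CG is such a run with $e_j=x_j-x^*$ and
$$
g_j=\frac{H_je_j}{e_j^TH_je_j}. \tag{2.3}
$$
In particular, its error never increases.

**Start II.** Here $e_0=0$, the vector $m_0\neq0$ is given, and step $0$ consists only of the second update in (2.1). Induction gives $e_j^Tm_j=0$ and $e_{j+1}^Tm_j=-1$ while $m_j\neq0$. If $m_j=0$, we put $e_{j+1}=e_j$ and the run ends.

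Up to scaling of the search directions, exact runs are Craig's method (Start I) and the method of Hestenes and Stiefel (1952) (Start II). Their classical optimality properties (Saad, 2003, Chapters 6 and 8) give
$$
\text{I: }\ \|e_j\|\le\Gamma_j(\operatorname{spec}H)\|e_0\|,\qquad
\text{II: }\ \|m_j\|_{H^{-1}}\le\Gamma_j(\operatorname{spec}H)\|m_0\|_{H^{-1}}. \tag{2.4}
$$
Chebyshev polynomials give
$$
\Gamma_k([\ell,L])\le2\left(\frac{\sqrt{L/\ell}-1}{\sqrt{L/\ell}+1}\right)^k\le2\exp\big(-2k\sqrt{\ell/L}\big). \tag{2.5}
$$

### 2.2 A closer look at inexact runs

We measure the inexactness of step $j$ by the vector $\xi_j$, defined through
$$
r_j=Ge_j,\qquad q_j=\frac{r_j}{\|r_j\|},\qquad q_j+\xi_j=\|r_j\|\,G^{-1}g_j. \tag{2.6}
$$
Then $\xi_j\perp q_j$, and $\xi_j=0$ for an exact step. In Start II we put $q_0=\xi_0=0$.

The vectors $m_j$ of an inexact run need not be close to orthogonal. We restore orthogonality by working with many copies of $\mathbb R^d$. Let $\mathcal X$ be the space of square-summable sequences $u=(u_0,u_1,\dots)$ in $\mathbb R^d$. Let $\mathcal X_K\cong\mathbb R^{(K+1)d}$ consist of the sequences which vanish for $i>K$. The matrix $G$ acts on sequences term by term.

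For a unit vector $q$ and $\xi\perp q$, define $T_{q,\xi}:\mathcal X\to\mathbb R\oplus\mathcal X$ and $N_{q,\xi}:\mathcal X\to\mathcal X$ by
$$
T_{q,\xi}u=\Big((q+\xi)^Tu_0;\ \big(u_i+q(q+\xi)^T(u_{i+1}-u_i)\big)_{i\ge0}\Big),
$$
$$
(N_{q,\xi}u)_i=q\,\xi^T(u_i-u_{i-1}),\qquad u_{-1}=0.
$$
The map $T_{q,0}$ moves each $q$-component one place to the left and returns the first one as a scalar. It is therefore an orthogonal map. It does not enlarge supports, and its inverse enlarges them by at most one place. Substitution shows that
$$
T_{q,\xi}=T_{q,0}(I+N_{q,\xi}),\qquad N_{q,\xi}^2=0,\qquad \|N_{q,\xi}\|\le2\|\xi\|. \tag{2.7}
$$
We also allow $q=\xi=0$, for which $T_{0,0}u=(0;u)$. Write $N_j=N_{q_j,\xi_j}$.

**Theorem 2.1 (Lifting).** *Take any run of $k$ steps of (2.1), with either start, and fix $K\ge k$. There are positive definite matrices $D_0=I,D_1,\dots,D_k$ on $\mathcal X_K$ with the following properties.*

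*(a) The exact run for $\tilde H_k=GD_kG$, from the same starting vector padded with zeros, satisfies*
$$
\|\tilde m_j\|=\|m_j\|,\qquad \|\tilde e_j\|_{\tilde H_k}=\|e_j\|_H\qquad(j<k).
$$
*In Start I, also $\|\tilde e_j\|=\|e_j\|$ for $j\le k$.*

*(b) There are linear maps $Y_j:\mathcal X_K\to\mathcal X$, determined by the steps before $j$, such that $\|Y_j\|^2\le\|D_j\|$ and*
$$
D_{j+1}=D_j+Y_j^T\big(N_j+N_j^T+N_j^TN_j\big)Y_j. \tag{2.8}
$$
*Consequently, $\|D_k-I\|\le\exp\big(4\sum_{j<k}\|\xi_j\|\big)-1$.*

*(c) If $\|D_k-I\|\le\tau$, then $\operatorname{spec}\tilde H_k\subset\Sigma_\tau$.*

*Proof.* Let $\hat m_j=m_j/\|m_j\|$, or $0$ if $m_j=0$. For $u\in\mathcal X$, put $u^0=u$ and $v^0=Gu$, and define
$$
(t_j;u^{j+1})=T_{\hat m_j,0}\,u^j,\qquad (s_j;v^{j+1})=T_{q_j,\xi_j}\,v^j.
$$
We take $t_{-1}=0$ and $m_{-1}=0$ for both starts.

*Step 1: an identity preserved by every step.* For fixed $j$, let $c_i=m_{j-1}^Tu_i^j$ for $i\ge0$, and let $c_{-1}=\|m_{j-1}\|t_{j-1}$. We claim that
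$$
v_i^j=Gu_i^j+(c_i-c_{i-1})\,r_j\qquad(j\le k,\ i\ge0), \tag{2.9}
$$
$$
s_j=\|r_j\|\big(\|m_j\|t_j-\|m_{j-1}\|t_{j-1}\big)\qquad(j<k). \tag{2.10}
$$
Identity (2.9) holds for $j=0$. Suppose it holds for $j$, and set $h_i=m_j^Tu_i^j$, so that $h_0=\|m_j\|t_j$. By (2.1) and (2.6),
$$
(q_j+\xi_j)^Tv_i^j=\|r_j\|\big(g_j^Tu_i^j+c_i-c_{i-1}\big)=\|r_j\|(h_i-c_{i-1}).
$$
Taking $i=0$ proves (2.10). The definition of $T_{q_j,\xi_j}$ now gives
$$
v_i^{j+1}=v_i^j+(h_{i+1}-c_i-h_i+c_{i-1})r_j=Gu_i^j+(h_{i+1}-h_i)r_j.
$$
At step $0$ of Start II, both conclusions hold trivially because $r_0=0$.

If $m_j\ne0$, then $u_i^{j+1}=u_i^j+(h_{i+1}-h_i)m_j/\|m_j\|^2$ and $r_{j+1}=r_j-Gm_j/\|m_j\|^2$. Hence
$$
v_i^{j+1}=Gu_i^{j+1}+(h_{i+1}-h_i)r_{j+1},\qquad m_j^Tu_i^{j+1}=h_{i+1}.
$$
These equations also hold if $m_j=0$, since then every $h_i$ vanishes. They are (2.9) for $j+1$.

*Step 2: the matrices.* Define the maps
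$$
V_j:u^0\mapsto(t_0,\dots,t_{j-1};u^j),\qquad Z_j:v^0\mapsto(s_0,\dots,s_{j-1};v^j).
$$
Let $D_j$ be the matrix of the form $\|Z_jv^0\|^2$ on $\mathcal X_K$, and let $Y_jv^0=v^j$. By (2.7), $Z_j$ is injective and
$$
\|Z_{j+1}v^0\|^2-\|Z_jv^0\|^2=\|(I+N_j)v^j\|^2-\|v^j\|^2.
$$
This is (2.8). It implies $1+\|D_{j+1}-I\|\le(1+2\|\xi_j\|)^2(1+\|D_j-I\|)$, which completes (b).

*Step 3: the exact run.* The map $V_k$ provides orthonormal coordinates $(t_0,\dots,t_{k-1};u^k)$ on $\mathcal X$. If $m_{k-1}=0$, the coordinate $t_{k-1}$ is identically zero and is omitted. Let $\tilde m_j$ have $t_j=\|m_j\|$ and all other coordinates zero. Define $\tilde e_j$ as follows.

- In Start I, take $t_i=0$ for $i<j$, $t_i=1/\|m_i\|$ for $j\le i<k$, and $u^k=(e_k,0,\dots)$.
- In Start II, for $j<k$, take $t_i=-1/\|m_i\|$ for $i<j$ and all other coordinates zero.

These vectors lie in $\mathcal X_k\subset\mathcal X_K$ and satisfy $\tilde e_{j+1}=\tilde e_j-\tilde m_j/\|\tilde m_j\|^2$. In Start I, (2.2) gives
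$$
T_{\hat m_j,0}(e_j,0,\dots)=\big(1/\|m_j\|;\ (e_{j+1},0,\dots)\big).
$$
Thus $\tilde e_0=(e_0,0,\dots)$, and (2.2) also gives $\|\tilde e_j\|=\|e_j\|$. In Start II, $\tilde e_0=0$ and $\tilde m_0=(m_0,0,\dots)$.

Evaluate (2.9) and (2.10) at $u=\tilde e_j$, where $j<k$, and $j\ge1$ in Start II. We obtain $s_j=\|r_j\|$, $s_i=0$ for $i\ne j$, and $v^k=0$. For the last assertion in Start I, note that at level $k$ we have $c_{-1}=1$ and $c_i=0$ for $i\ge0$. Therefore, for every $u\in\mathcal X_K$,
$$
u^T\tilde H_k\tilde e_j=\langle Z_kGu,Z_kG\tilde e_j\rangle=\|r_j\|\,s_j(u)=\|r_j\|^2\,u^T(\tilde m_j-\tilde m_{j-1}).
$$
It follows that $\|\tilde e_j\|_{\tilde H_k}=\|r_j\|$ and $\tilde m_j=\tilde m_{j-1}+\tilde H_k\tilde e_j/\|\tilde e_j\|_{\tilde H_k}^2$. The lifted run is exact, proving (a).

*Step 4: the spectrum.* If $\tilde H_ku=\theta u$ and $v=Gu\neq0$, then $(D_k-I)v=(\theta G^{-2}-I)v$. Hence $|\theta/\lambda-1|\le\tau$ for some eigenvalue $\lambda$ of $H$. ∎

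### 2.3 A lemma from non-asymptotic random matrix theory

The factors in the lifting depend on the iterates, so we need a martingale inequality.

**Proposition 2.2.** *Let $X_0,\dots,X_{k-1}$ be martingale differences which are matrices with $M\ge3$ columns. Then*
$$
\mathbb P\Big\{\max_{j<k}\|X_0+\dots+X_j\|\ge t\Big\}\le\frac{2\mathrm e\log M}{t^2}\sum_{j<k}\mathbb E\|X_j\|^2.
$$

*Proof.* Let $\|\cdot\|_p$ be the Schatten norm with $p\ge2$. If $\mathbb E[Y\mid X]=0$, then $\mathbb E\|X+Y\|_p^2\le\mathbb E\|X\|_p^2+(p-1)\mathbb E\|Y\|_p^2$ (Huang et al., 2022, Proposition 4.3). Take $p=2\log M$, so that $\|X\|^2\le\|X\|_p^2\le\mathrm e\|X\|^2$. Iterate, and apply Doob's inequality to the submartingale $\|X_0+\dots+X_j\|_p^2$. ∎

## 3. Main results

We now let $g_j$ be the minibatch direction (2.3). Put $w_j=(G^{-1}H_jG^{-1}-I)q_j$. Then (2.6) becomes
$$
\xi_j=\frac{(I-q_jq_j^T)w_j}{1+q_j^Tw_j}.
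$$
Call step $j$ *good* if $q_j^Tw_j\ge-1/2$. The denominator in (2.3) is positive on a good step. Let $\bar\xi_j=\xi_j$ if the step is good, and $\bar\xi_j=0$ otherwise. The next lemma shows that the mean of $\bar\xi_j$ is of second order in the noise.

**Lemma 3.1.** *Conditionally on the earlier batches, step $j$ fails to be good with probability at most $4\chi/B$, and*
$$
\mathbb E\|w_j\|^2\le\frac{\tilde\kappa}B,\qquad \mathbb E\|\bar\xi_j\|^2\le\frac{4\tilde\kappa}B,\qquad \|\mathbb E\bar\xi_j\|\le\frac{2\chi}B,\qquad \mathbb E\|G\bar\xi_j\|^2\le\frac{8(\nu+\chi\lambda_{\max})}B.
$$

*Proof.* We drop the index. The vector $w$ is an average of $B$ independent centered copies of $zz^Tq$. Assumption 1.1 and the Cauchy–Schwarz inequality give, for any fixed $y$,
$$
\mathbb E\|w\|^2\le\tilde\kappa/B,\qquad \mathbb E\|Gw\|^2\le\nu/B,\qquad \mathbb E(y^Tw)^2\le\chi\|y\|^2/B.
$$
Chebyshev's inequality gives the failure probability.

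Write $\bar\xi=\omega\,(w-qq^Tw)$, where $\omega=1/(1+q^Tw)$ on a good step and $\omega=0$ otherwise. In both cases $0\le\omega\le2$ and $|\omega-1|\le2|q^Tw|$. The first inequality gives the two second-moment bounds for $\bar\xi$. For a unit vector $y\perp q$, the second gives
$$
|\mathbb E\,y^T\bar\xi|=|\mathbb E(\omega-1)y^Tw|\le2\,\mathbb E|q^Tw||y^Tw|\le2\chi/B.
$$
Since $\mathbb E\bar\xi\perp q$, this bounds its norm. ∎

We can now state the main theorem.

**Theorem 3.2.** *Suppose $Ax^*=b$. Let $k\ge1$, $0<\tau\le1/2$ and $0<\delta<1$, and assume*
$$
B\ge\frac{C\tilde\kappa k\log(kd)}{\delta\tau^2}. \tag{3.1}
$$
*With probability at least $1-\delta$, the error norms of Minibatch-CG up to iteration $k$ equal those of Craig's method for a matrix of order $(k+1)d$ with spectrum in $\Sigma_\tau$. On this event,*
$$
\|x_j-x^*\|\le\Gamma_j(\Sigma_\tau)\,\|x_0-x^*\|\qquad\text{for all }j\le k. \tag{3.2}
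$$

**Remark 3.3.** The method does not use $k$, $\tau$ or $\delta$. Since its error never increases, (3.2) also gives
$$
\mathbb E\|x_k-x^*\|^2\le\big(\Gamma_k(\Sigma_\tau)^2+\delta\big)\|x_0-x^*\|^2.
$$
When this factor is below one, resetting $m$ to zero every $k$ steps gives linear convergence in mean square at a fixed batch size.

*Proof.* Use Theorem 2.1 with $K=k$. Call step $j<k$ *live* if the run has not ended, all earlier steps were live and good, and $\|D_j-I\|\le\tau$. This event is determined by the earlier batches. On a live step $\|Y_j\|^2\le3/2$. Let $\bar N_j=N_{q_j,\bar\xi_j}$, and set
$$
X_j=Y_j^T(\bar N_j+\bar N_j^T)Y_j,\qquad R_j=Y_j^T\bar N_j^T\bar N_jY_j.
$$
On all other steps set $X_j=R_j=0$.

Given the past, $X_j$ is the image of $\bar\xi_j$ under a linear map of norm at most $6$, and $\|R_j\|\le6\|\bar\xi_j\|^2$. Write $\mathbb E_j$ for the conditional expectation and $\gamma=k\tilde\kappa/B$. Lemma 3.1 and $\chi\le\tilde\kappa$ give
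$$
\sum_j\mathbb E\|X_j-\mathbb E_jX_j\|^2\le144\gamma,\qquad \mathbb E\sum_j\big(\|\mathbb E_jX_j\|+\|R_j\|\big)\le36\gamma.
$$
Apply Proposition 2.2 to the martingale and Markov's inequality to the remainder, each with threshold $\tau/2$. Except with probability
$$
\frac{1152\,\mathrm e\,\gamma\log((k+1)d)}{\tau^2}+\frac{72\gamma}\tau+4\gamma\le\delta,
$$
every live step is good and all partial sums of $X_j+R_j$ have norm at most $\tau$.

On this event, (2.8) and induction show that every step taken is live and that these partial sums are the matrices $D_j-I$. Parts (a) and (c) of Theorem 2.1 give the first assertion, and (2.4) gives (3.2). ∎

Every polynomial estimate for CG now applies, with $\Sigma_\tau$ in place of the spectrum. We record two.

**Corollary 3.4.** *Let $0<\epsilon\le1/2$, and suppose (3.1) holds with $\tau=1/2$. With probability at least $1-\delta$, we have $\|x_k-x^*\|\le\epsilon\|x_0-x^*\|$ in either of the following cases.*

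*(a) $k\ge\sqrt\kappa\log(2/\epsilon)$.*

*(b) The spectrum lies in $[\lambda_{\min},\kappa_1\lambda_{\min}]\cup[\lambda_{\max}/\kappa_2,\lambda_{\max}]$, where $1\le\kappa_1,\kappa_2\le\kappa$, and $k\ge C\sqrt{\kappa_1\kappa_2}\,\log(3\kappa)\log(2/\epsilon)$.*

*Proof.* Part (a) is (2.5) with $L/\ell=3\kappa$.

For (b), let $I_1,I_2$ be the two intervals after widening. The normalized Chebyshev polynomial for $I_1$ of degree $k_1=\lceil\sqrt{\kappa_1}\log(2/\epsilon)\rceil$ has modulus at most $\epsilon$ on $I_1$. Its roots exceed $\lambda_{\min}/2$, so its modulus is at most $(3\kappa)^{k_1}$ on $I_2$. The normalized Chebyshev polynomial for $I_2$ of degree
$$
k_2=\big\lceil\sqrt{\kappa_2}\,\big(k_1\log(3\kappa)+\log(2/\epsilon)\big)\big\rceil
$$
has modulus at most $\epsilon(3\kappa)^{-k_1}$ on $I_2$, and at most $1$ on $[0,3\lambda_{\max}/2]$. Their product shows that $\Gamma_{k_1+k_2}(\Sigma_{1/2})\le\epsilon$. ∎

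For Gaussian rows and $\kappa_1,\kappa_2=O(1)$, part (b) uses $d\operatorname{polylog}(d\kappa/\epsilon)$ rows in total. By comparison, the mean of constant-parameter Minibatch-HBM is the deterministic heavy ball iterate. Its asymptotic factor is at best $(\sqrt\kappa-1)/(\sqrt\kappa+1)$, whatever the batch size.

### 3.1 Smaller batches for the accelerated rate

For the rate $\sqrt\kappa$, only the two ends of the lifted spectrum need to be controlled. This can be done with a smaller batch.

**Theorem 3.5.** *Suppose $Ax^*=b$. Let $0<\epsilon\le1/2$, $0<\delta<1$ and $k=\lceil2\sqrt\kappa\log(2/\epsilon)\rceil$. If*
$$
B\ge\frac{C\log(kd)}\delta\left(\frac{k\nu}{\lambda_{\max}}+k\chi+\tilde\kappa\log\frac\kappa\epsilon\right),
$$
*then Minibatch-CG satisfies $\|x_k-x^*\|\le\epsilon\|x_0-x^*\|$ with probability at least $1-\delta$.*

Under the sampling condition of Remark 1.2, $k\nu/\lambda_{\max}=O(\eta d\bar\kappa\log(1/\epsilon)/\sqrt\kappa)$. For Gaussian rows, the bound is thus the critical batch size of tuned momentum plus $d$, up to logarithms.

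*Proof.* We keep the notation from the proof of Theorem 2.1, with $K=k$. Let $U_j$ be the orthogonal map obtained from $Z_j$ by replacing every $\xi_i$ by zero. Set $F_j=U_j^{-1}Z_jG$, an invertible operator on $\mathcal X$. Then $F_0=G$ and $F_j\mathcal X_k\subset\mathcal X_{2k}$. Moreover, $u^T\tilde H_ju=\|F_ju\|^2$ on $\mathcal X_k$. Hence the bounds
$$
\big\|F_j|_{\mathcal X_{2k}}\big\|\le2\sqrt{\lambda_{\max}},\qquad \big\|F_j^{-1}|_{\mathcal X_{2k}}\big\|\le2/\sqrt{\lambda_{\min}} \tag{3.3}
$$
imply $\operatorname{spec}\tilde H_j\subset[\lambda_{\min}/4,4\lambda_{\max}]$.

*Increments.* Extend $N_j$, $N_jG$ and $G^{-1}N_j$ by zero on the scalar coordinates. By (2.7), $F_{j+1}=U_j^{-1}(I+N_j)Z_jG$ and $(I+N_j)^{-1}=I-N_j$.

Since $\xi_j\perp r_j$, identity (2.9) gives $N_jv^j=N_jGu^j$. Next, suppose $t_0=\dots=t_{j-1}=0$ and every term of $u^j$ is parallel to $e_j$. Since $e_j\perp m_{j-1}$, identities (2.9) and (2.10) give $v^j=Gu^j$ and $s_0=\dots=s_{j-1}=0$. The range of $G^{-1}N_j$ consists of such sequences. These two observations yield
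$$
F_{j+1}-F_j=U_j^{-1}(N_jG)V_j,\qquad F_{j+1}^{-1}-F_j^{-1}=-V_j^{-1}(G^{-1}N_j)U_j. \tag{3.4}
$$
Given the past, both increments are linear in $\xi_j$. Their norms are at most $2\|G\xi_j\|$ and $2\|\xi_j\|\|e_j\|/\|r_j\|$, respectively. They map $\mathcal X_{2k}$ into $\mathcal X_{3k+1}$, so their restrictions are finite matrices with $(2k+1)d$ columns.

*A pathwise bound.* Now call step $j<k$ live if all earlier steps were live and good, (3.3) holds at $j$, and $\|e_j\|>\epsilon\|e_0\|$. We claim that
$$
\sum_{j\text{ live}}\frac{\|e_j\|^2}{\|r_j\|^2}\le\frac{5+4\log(4\kappa/\epsilon^2)}{\lambda_{\min}}. \tag{3.5}
$$
Let $J$ be the last live step. Its term is at most $1/\lambda_{\min}$, so we may assume $J\ge1$. Lift the first $J$ steps. For $i<J$, put
$$
\sigma_i=\sum_{l\le i}\|r_l\|^{-2},\qquad y=\sum_{l\le i}\tilde e_l/\|r_l\|^2.
$$
Then $\tilde H_Jy=\tilde m_i$. The coordinates of the lifted vectors give $\tilde m_i^T\tilde e_l=1$ and $\tilde e_i^T\tilde e_l=\|e_i\|^2$ for $l\le i$. Thus
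$$
\sigma_i=y^T\tilde H_Jy\ge\frac{\lambda_{\min}}4\,\frac{(\tilde e_i^Ty)^2}{\|e_i\|^2}=\frac{\lambda_{\min}}4\|e_i\|^2\sigma_i^2.
$$
So $\|e_i\|^2\sigma_i\le4/\lambda_{\min}$. With $\sigma_{-1}=0$, we obtain
$$
\sum_{i<J}\frac{\|e_i\|^2}{\|r_i\|^2}\le\frac4{\lambda_{\min}}\sum_{i<J}\frac{\sigma_i-\sigma_{i-1}}{\sigma_i}\le\frac4{\lambda_{\min}}\Big(1+\log\frac{\sigma_{J-1}}{\sigma_0}\Big).
$$
Finally, $\sigma_0\ge1/(\lambda_{\max}\|e_0\|^2)$ and $\sigma_{J-1}\le4/(\lambda_{\min}\epsilon^2\|e_0\|^2)$. This proves (3.5).

*Concentration.* In (3.4), replace $\xi_j$ by $\bar\xi_j$ on live steps and by zero otherwise. By Lemma 3.1 and (3.5), the centered increments of the two sequences have total second moments at most
$$
\frac{32k(\nu+\chi\lambda_{\max})}B\qquad\text{and}\qquad\frac{16\tilde\kappa\,(5+4\log(4\kappa/\epsilon^2))}{B\lambda_{\min}}.
$$
The norms of their conditional means sum to at most $4k\chi\sqrt{\lambda_{\max}}/B$ and $4k\chi/(B\sqrt{\lambda_{\min}})$. Some live step fails to be good with probability at most $4k\chi/B$.

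By Proposition 2.2, with probability at least $1-\delta$, all live steps are good and the two sequences of partial sums stay below $\sqrt{\lambda_{\max}}$ and $1/\sqrt{\lambda_{\min}}$. On this event (3.3) persists. Either the error reaches $\epsilon\|e_0\|$ before step $k$ and stays below that level, or (3.3) holds at $k$. In the latter case, Theorem 2.1, (2.4) and (2.5) give
$$
\|e_k\|\le2\exp\big(-k/(2\sqrt\kappa)\big)\|e_0\|\le\epsilon\|e_0\|.\qquad∎
$$

### 3.2 Inconsistent least squares problems

If $Ax^*\ne b$, the minibatch loss no longer reveals $e_j^TH_je_j$, and we use Start II. Compute one full gradient $m_0=\nabla f(x_0)$, put $e_0=0$, and for $j\ge1$ set
$$
e_j=e_{j-1}-\frac{m_{j-1}}{\|m_{j-1}\|^2},\qquad x_j=x_{j-1}+\frac{e_j}{e_j^TH_je_j},\qquad m_j=m_{j-1}+\frac{H_je_j}{e_j^TH_je_j}. \tag{3.6}
$$
We stop if a denominator vanishes. Here $e_j$ is a scaled search direction, and (3.6) is textbook CG with a fresh minibatch in each Hessian product.

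**Theorem 3.6.** *Let $b$ be arbitrary, and let $k,\tau,\delta,B$ be as in Theorem 3.2. With probability at least $1-\delta$, the iterates (3.6) satisfy*
$$
\|x_k-x^*\|_H\le\big(\sqrt{3\kappa}\,\Gamma_k(\Sigma_\tau)+\tau\big)\|x_0-x^*\|_H.
$$

**Remark 3.7.** Restarting (3.6) contracts the error by this factor in each successful cycle, at the cost of one full gradient per cycle. A cycle which increases $f$ can be discarded. There is thus no convergence horizon.

*Proof.* The iteration is a run of $k+1$ steps with Start II. The probability estimate in Theorem 3.2 did not depend on the start. Together with Markov's inequality and Lemma 3.1, it shows that with probability at least $1-\delta$ all steps are good, $\|D_{k+1}-I\|\le\tau$, and $\sum_j\|w_j\|^2\le\tau^2/8$. If the run ends early with $m_j=0$, apply what follows with $j$ in place of $k$. The term involving $m_k$ is then zero.

Write $\tilde H=\tilde H_{k+1}$ and $\rho=\|x_0-x^*\|_H=\|m_0\|_{H^{-1}}$. Since $D_{k+1}\succeq I/2$, we have $\|\tilde m_0\|_{\tilde H^{-1}}^2\le2\rho^2$. By Theorem 2.1 and (2.4),
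$$
\|m_k\|_{H^{-1}}^2\le\frac{\|\tilde m_k\|^2}{\lambda_{\min}}\le\frac{3\kappa}2\|\tilde m_k\|_{\tilde H^{-1}}^2\le3\kappa\,\Gamma_k(\Sigma_\tau)^2\rho^2.
$$
In the exact run $\tilde e_j^T\tilde m_{j-1}=-1$, so step $j\geq1$ decreases $\|\tilde m\|_{\tilde H^{-1}}^2$ by $\|r_j\|^{-2}$. Hence $\sum_{j=1}^k\|r_j\|^{-2}\le2\rho^2$. From (3.6),
$$
G^{-1}\big(m_k-\nabla f(x_k)\big)=\sum_{j=1}^k\frac{w_j}{\|r_j\|(1+q_j^Tw_j)}.
$$
By the Cauchy–Schwarz inequality, this vector has norm at most $2(\tau^2/8)^{1/2}(2\rho^2)^{1/2}=\tau\rho$. Since $\|x_k-x^*\|_H=\|\nabla f(x_k)\|_{H^{-1}}$, the triangle inequality completes the proof. ∎

## 4. An exactly solvable example

To test the batch size in Theorem 3.2, we compute the limiting trajectory for isotropic Gaussian rows. Here $H=I$ and $\tilde\kappa=d+2$.

**Proposition 4.1.** *Let $a\sim N(0,I_d)$ and let the system be consistent. Fix $k$, and let $d,B\to\infty$ with $d/B\to\theta\in(0,\infty)$. Then Minibatch-CG satisfies*
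$$
\frac{\|x_k-x^*\|^2}{\|x_0-x^*\|^2}\longrightarrow\prod_{j=1}^k\frac{j\theta}{1+j\theta}\qquad\text{in probability}.
$$
*If $\tau\le0.4$ and $\theta>2\mathrm e\tau^2/k$, then (3.2) fails with probability tending to one.*

*Proof.* Put $y_j=\|e_j\|m_{j-1}$. Then $\|e_j\|m_j=q_j+y_j+\xi_j$, and $y_j+\xi_j\perp q_j$. By (2.2),
$$
\|y_{j+1}\|^2=\|e_j\|^2\|m_j\|^2-1=\|y_j+\xi_j\|^2,\qquad \frac{\|e_{j+1}\|^2}{\|e_j\|^2}=\frac{\|y_{j+1}\|^2}{1+\|y_{j+1}\|^2}.
$$
Condition on the past and on the components of the new rows along $q_j$. Then $\xi_j$ is a centered isotropic Gaussian on $q_j^\perp$. Its coordinate variance is the reciprocal of a chi-squared variable with $B$ degrees of freedom. Thus $\|\xi_j\|^2\to\theta$, and $\xi_j^Ty_j\to0$ whenever $\|y_j\|$ is bounded in probability. Since $y_0=0$, induction gives $\|y_j\|^2\to j\theta$, which proves the limit.

The product is strictly increasing in $\theta$. At $\theta=2\mathrm e\tau^2/k$ we have $k\theta\le1$, so the product is at least $k!\,(\theta/2)^k\ge\tau^{2k}$. On the other hand, the polynomial $(1-\lambda)^k$ shows that $\Gamma_k(\Sigma_\tau)\le\tau^k$. ∎

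A batch of order $\tilde\kappa k/\tau^2$ is therefore necessary for (3.2) to hold in general.

## 5. Conclusion

A heavy ball iteration with no parameters and a fresh minibatch at every step inherits the polynomial convergence theory of CG. Over $k$ steps, sampling widens each eigenvalue by a relative amount of order $\sqrt{k\tilde\kappa/B}$, up to a logarithm, and this order is attained. The lifting behind the result is deterministic and applies to any source of inexactness in (2.1).

Two questions remain. Our lower bound concerns this particular iteration, and another method with $O(d)$ memory might satisfy (3.2) with a batch size independent of $k$. We also do not know how much adaptivity to the spectrum is possible when $B<d$.

## Appendix A. Analysis of minimal-error momentum

Zeng et al. (2024) and Lorenz and Winkler (2025) choose the parameters in Minibatch-HBM to minimize $\|x_{j+1}-x^*\|$. The lifting also covers this rule, at a larger batch size which we do not claim is sharp.

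**Theorem A.1.** *Suppose $Ax^*=b$, $0<\tau\le1/2$ and $B\ge C\tilde\kappa\kappa k^2/(\delta\tau^2)$. Then the minimal-error iterates satisfy (3.2) with probability at least $1-\delta$.*

*Proof.* Let $\hat g_j=H_je_j/(e_j^TH_je_j)$. The method removes from $e_j$ its projection on the span of $\hat g_j$ and the previous step. Equivalently, $e_{j+1}=e_j-m_j/\|m_j\|^2$, where $m_j=\hat g_j+\phi_jm_{j-1}$ is the component of $\hat g_j$ orthogonal to $m_{j-1}$. This is Start I of (2.1) with $g_j=\hat g_j+(\phi_j-1)m_{j-1}$.

Let $\sigma=\sum_{j<k}\|w_j\|$, summed over the steps reached. Since $\mathbb E\sigma^2\le k^2\tilde\kappa/B$, we have $\sigma\le\tau/(112\sqrt\kappa)$ with probability at least $1-\delta$. On this event every $\|w_j\|\le1/2$, so
$$
\|m_j\|\le\|\hat g_j\|\le3\sqrt{\lambda_{\max}}/\|r_j\|.
$$
For $j\ge1$ we have $\phi_j=\hat g_j^T(e_j-e_{j-1})$ and $e_j^TH_{j-1}e_{j-1}=0$. Therefore
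$$
|\phi_j-1|=\frac{|e_j^T(H_j-H_{j-1})e_{j-1}|}{e_j^TH_je_j}\le2\big(\|w_j\|+\|w_{j-1}\|\big)\frac{\|r_{j-1}\|}{\|r_j\|}.
$$
By (2.6), $\|\xi_j\|\le2\|w_j\|+6\sqrt\kappa\,(\|w_j\|+\|w_{j-1}\|)$, where $w_{-1}=0$. Hence $\sum_j\|\xi_j\|\le14\sqrt\kappa\,\sigma\le\tau/8$. Theorem 2.1(b) gives $\|D_j-I\|\le\mathrm e^{\tau/2}-1\le\tau$ for every $j\le k$. Parts (a) and (c), together with (2.4), give (3.2). ∎
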